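# The Curse of Dimensionality in Linear-in-Parameter Shape Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution regression (DR) and quantile regression (QR) can each approximate a conditional distribution if enough regressors are used. We determine how fast the direct estimators can converge when the regressors and a ridge penalty are chosen in the best possible way, without looking at the outcomes. There are $k$ continuous covariates, and risk is in-sample squared error on the scale that each approach models. The results concern one continuously differentiable conditional distribution at a time and hold for almost every affine recoding of the covariates. If the covariates have a nonzero effect everywhere, the best risk of the slower approach is $n^{-2s/(2s+k)}$, up to arbitrarily small powers of $n$. Here $s$ is the smoothness of the distribution in the covariates and the outcome jointly, although neither approach smooths over the outcome. If the distribution is analytic and is not a transformed location-scale model, the best risk of the slower approach is of order $(\ln n)^k/n$. For example, in a linear location model with Laplace errors QR has risk $O(1/n)$, while no choice of regressors gives logit DR an exponent better than $5/(5+k)$.

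KEYWORDS: Distribution regression; quantile regression; series estimation; curse of dimensionality; lower bounds.

JEL CLASSIFICATIONS: C14, C21, C25.

## 1 Introduction

An empirical study of how a vector $X$ of $k$ covariates affects the whole distribution of an outcome $Y$ usually starts with a choice. Distribution regression (DR), due to Foresi and Peracchi (1995), fits a binary response model at each cutoff and estimates the conditional distribution function $F(y\mid x)$. Quantile regression (QR), due to Koenker and Bassett (1978), fits a model at each quantile level and estimates the conditional quantile function $Q(p\mid x)$. Both normally use models that are linear in parameters, in the hope of avoiding the slow rates of nonparametric regression in $k$ dimensions (Stone 1982).

Koenker, Leorato and Peracchi (2013) and Leorato and Peracchi (2015) compare the two approaches for fixed specifications. The second paper stresses that a simple model for one function may be a poor model for its inverse, and computes the resulting biases near a logistic location model. Chernozhukov, Fernández-Val and Melly (2013) note that the two models are not nested unless they are saturated, but that either becomes accurate with rich enough regressors; see also Hothorn, Möst and Bühlmann (2018). Belloni et al. (2019) obtain upper bounds for QR with many regressors. Kato and Sasaki (2026) exhibit a functional that is root-$n$ estimable under the QR model but not under the DR model.

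This work leaves open how much the choice matters once regressors may be added freely. If both approaches could be made accurate at little cost, the choice would be a matter of taste. We show that the cost to at least one of them typically grows with $k$, and we compute it. Under the assumptions and the risk criterion of Section 2, the findings are as follows.

First, for almost every affine recoding of the covariates, no regressors and no ridge penalty give either approach a better exponent than piecewise polynomials do (Theorem 1). In the analytic case they improve on $(\ln n)^k/n$ only if the function being modeled is entire in $x$ (Theorem 2).

Second, the rates of the two approaches are linked. Wherever the covariates have an effect, roughness of the conditional distribution *in the outcome* must appear as roughness *in the covariates* to at least one approach, which then pays the full $k$-dimensional price (Theorem 3). For analytic distributions, both approaches can improve on $(\ln n)^k/n$ only if the covariates change nothing but the location and scale of a transformed outcome (Theorem 4). In particular, when a linear model is correct for one approach, we obtain the cost of using the other (Corollary 1).

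Several ideas come from elsewhere. Lower bounds for fixed bases over classes of ridge functions are due to Barron (1993) and Siegel and Xu (2024), and averaging over translations is a classical way of bounding widths (Pinkus 1985). Donoho and Johnstone (1998) bound the worst-case risk of linear smoothers, and Kerkyacharian and Picard (1993) deduce smoothness from the rate of kernel and wavelet estimators. Our bounds concern a single distribution, all specifications, and estimators that are not linear in the data. The null set of exceptions plays the same role as in the theory of superefficiency (Le Cam 1953). Deriving joint regularity from regularity in two transverse directions is in the spirit of Journé (1988). Turning the absence of movable singularities into isomorphisms of Riemann surfaces goes back to Poincaré (1885).

Section 2 defines the estimators and their risk. Section 3 finds the best rate of each approach, and Section 4 compares the two. Section 5 concludes. Proofs are in the appendices.

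## 2 Direct estimators

We make two assumptions throughout.

**A.1:** The set $\mathscr X\subseteq\mathbb R^k$ is open and convex, $F(y\mid x)$ is continuously differentiable on $\mathscr X\times\mathbb R$, and the density $f=\partial_yF$ is positive and bounded. The link $\Lambda$ is a distribution function on $\mathbb R$ with a continuous, positive and bounded density.

**A.2:** The vector $X$ takes values in a closed cube $\mathscr C\subset\mathscr X$, where it has a density that is bounded and bounded away from zero.

The targets of DR and QR are
$$h(x,y)=\Lambda^{-1}(F(y\mid x)),\qquad g(x,u)=Q(\Lambda(u)\mid x).$$
They are continuously differentiable, and $h(x,\cdot)$ is the inverse of $g(x,\cdot)$. With the logistic link, $h$ is the conditional log-odds function.

### 2.1 Specifications

Given a random sample $(X_i,Y_i)$, $i=1,\dots,n$, we identify a function of $x$ with the vector of its values at the $X_i$ and write $\|v\|_n^2=n^{-1}\sum_iv_i^2$.

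A *specification* consists of a subspace $\mathscr B\subseteq\mathbb R^n$, the span of the regressors, and a nonnegative quadratic form $\operatorname{pen}$ on $\mathscr B$, possibly zero. It may depend measurably on $X_1,\dots,X_n$ but not on the outcomes, and it is the same at all cutoffs or levels. This covers series of any kind and length, ridge regression, smoothing splines and reproducing kernel methods. The two approaches may use different specifications.

The direct DR estimator $\hat h_y$ minimizes over $v\in\mathscr B$
$$\sum_{i=1}^n\Big[\int_0^{v_i}\Lambda(w)\,dw-\mathbb 1\{Y_i\le y\}\,v_i\Big]+\operatorname{pen}(v).$$
This is the logit estimator when $\Lambda$ is logistic, and a quasi-likelihood estimator otherwise. The direct QR estimator $\hat g_u$ minimizes over $v\in\mathscr B$
$$\sum_{i=1}^n\rho_{\Lambda(u)}(Y_i-v_i)+\operatorname{pen}(v),\qquad \rho_p(w)=w\,[p-\mathbb 1\{w\le0\}].$$

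### 2.2 Risk

A researcher who knew the true index $x^\top\beta$ could use it to build the regressors. Any lower bound that involves $k$ must exclude such knowledge. We do so by leaving only an affine recoding of the covariates unknown.

Let $\mathscr A$ be the set of maps $Ax=Mx+\tau$ with $A\mathscr C\subset\mathscr X$. It is an open convex subset of $\mathbb R^{k^2+k}$ containing the identity, and we give it Lebesgue measure. Under $\Pr_A$, the distribution of $X$ is unchanged and $Y$ given $X=x$ has distribution function $F(\cdot\mid Ax)$. A recoding maps linear QR models to linear QR models and linear DR models to linear DR models. For $x_0\in\mathscr X$, let $\mathscr A(x_0)$ be the nonempty open set of invertible $A\in\mathscr A$ such that $x_0$ is interior to $A\mathscr C$.

The specification may be chosen with full knowledge of $F$, but it may not depend on $A$. For compact intervals $J$ and $I$ of positive length, the risks are
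$$R_n^D(A)=\int_J\mathbb E_A\min\{1,\|\hat h_y-h(A\,\cdot,y)\|_n^2\}\,dy,\qquad R_n^Q(A)=\int_I\mathbb E_A\min\{1,\|\hat g_u-g(A\,\cdot,u)\|_n^2\}\,du.$$
The loss is one if no minimizer exists, and any measurable choice is allowed if there are several. The truncation ensures that our lower bounds are not caused by rare samples with perfect separation. The DR loss is at most a constant times the largest squared error in the fitted probabilities, so the lower bounds apply to that error too.

## 3 The best rate of each approach

### 3.1 Finite smoothness

We measure smoothness in mean square. Let $\phi(z,w)$ be square integrable with compact support, let $s>0$, and let $m>s$ be an integer. The following conditions are equivalent by Plancherel's theorem (Nikol'skii 1975):

(a) $\int_{|\omega|>N}|\hat\phi|^2=O(N^{-2s})$ as $N\to\infty$, where $\hat\phi$ is the Fourier transform and $\omega$ is the frequency dual to $z$.

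(b) $\|\Delta_\delta^m\phi\|_2=O(|\delta|^s)$ as $\delta\to0$, where $\Delta^m_\delta$ is the $m$th difference in $z$ with step $\delta$.

(c) There are functions $\phi_t$ such that, as $t\to0$, $\|\phi-\phi_t\|_2=O(t^s)$ and the $z$-derivatives of $\phi_t$ up to order $m$ are $O(t^{s-m})$ in $L^2$.

A function has *smoothness $s$ in $z$* at a point if it agrees near that point with such a $\phi$. It has *joint smoothness $s$* if $z$ comprises all its arguments. By (c), multiplication by smooth cutoff functions preserves smoothness. By (a), smoothness $s$ in each of two groups of variables implies smoothness $s$ in their union.

**Theorem 1** *Suppose that Assumptions A.1–A.2 hold, and let $s>0$.*

*(i) Suppose that some sequence of specifications has $R_n^D(A)=O(n^{-2s/(2s+k)})$ for all $A$ in a subset of $\mathscr A(x_0)$ of positive measure. Then $h$ has smoothness $s'$ in $x$ at $(x_0,y_0)$, for every $s'<s$ and every $y_0$ interior to $J$.*

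*(ii) If $h$ has smoothness $s$ in $x$ at every point of $\mathscr X\times J$, then unpenalized piecewise polynomials give $R_n^D(A)=O(n^{-2s/(2s+k)}\ln n)$ for every invertible $A\in\mathscr A$.*

*The same statements hold with $(R_n^Q,g,I)$ in place of $(R_n^D,h,J)$.*

The proof of (i) also bounds the number of regressors needed to reduce the bias, whatever the fitting method. The conclusion of (i) holds if, for each $K$, some $K$ regressors with coefficients depending on $y$ approximate $h(Ax,y)$ in $L^2(\mathscr C\times J)$ with error $O(K^{-s/k})$, for all $A$ in such a subset.

Define the *best exponent* $r_D$ as the supremum of those $r<1$ such that, for every $J$, some sequence of specifications has $R_n^D(A)=O(n^{-r})$ for almost every $A$. Define $r_Q$ in the same way. Let $s_D$ and $s_Q$ be the suprema of those $s$ for which $h$ and $g$, respectively, have smoothness $s$ in $x$ everywhere. Theorem 1 gives
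$$r_D=\frac{2s_D}{2s_D+k},\qquad r_Q=\frac{2s_Q}{2s_Q+k},\tag{1}$$
where a ratio equals one if the smoothness is infinite.

### 3.2 Analytic distributions

For analytic distributions both exponents equal one, and the dimension enters through a logarithmic factor. Notice that $h$ is real analytic if and only if $g$ is.

**Theorem 2** *Suppose that Assumptions A.1–A.2 hold and that $h$ is real analytic.*

*(i) Suppose that some sequence of specifications has $R_n^D(A)=o((\ln n)^k/n)$ for all $A$ in a set of positive measure. Then $h$ extends holomorphically to $\mathbb C^k\times\mathscr N$, for some complex neighborhood $\mathscr N$ of $\mathbb R$.*

*(ii) For every compact $\mathscr K\subset\mathscr A$ there is a constant $C$ such that unpenalized polynomials of degree $\lceil C\ln n\rceil$ give $R_n^D(A)=O((\ln n)^k/n)$ for all $A\in\mathscr K$.*

*The same statements hold with $(R_n^Q,g)$ in place of $(R_n^D,h)$.*

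## 4 Asymptotic comparisons

### 4.1 The slower approach under finite smoothness

By (1), each approach needs smoothness in $x$ only. One might therefore expect both to do well when the covariates act in a simple way, however irregular the density of the outcome. The next result shows that this cannot happen.

**Theorem 3** *Suppose that Assumptions A.1–A.2 hold. Let $(x_0,y_0)$ be a point where $\partial_xF\ne0$, and put $u_0=h(x_0,y_0)$.*

*(i) The following are equivalent, at the points $(x_0,y_0)$ and $(x_0,u_0)$: both $h$ and $g$ have smoothness $s$ in $x$; $h$ has joint smoothness $s$; $g$ has joint smoothness $s$.*

*(ii) Suppose that these conditions fail, and that $y_0$ and $u_0$ are interior to $J$ and $I$. Then one of the two approaches has the following property: for every sequence of specifications and every $r>2s/(2s+k)$, its risk satisfies*
$$\limsup_{n\to\infty}\,n^rR_n(A)=\infty\quad\text{for almost every }A\in\mathscr A(x_0).$$

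*(iii) If $\partial_xF\neq0$ everywhere, then*
$$\min\{r_D,r_Q\}=\frac{2s_*}{2s_*+k},$$
*where $s_*$ is the supremum of those $s$ for which $h$ has joint smoothness $s$ everywhere. If the link is infinitely differentiable, $h$ may be replaced by $F$ in this definition.*

Part (ii) applies as soon as $h$ lacks smoothness $s$ in $y$ alone at a single point where the covariates have an effect. Some such effect is needed: if $Y$ is independent of $X$, both approaches have risk $O(1/n)$ with only an intercept.

### 4.2 The slower approach for analytic distributions

We call $F$ a *transformed location-scale model* if there are strictly increasing functions $a$ and $b$, and functions $\mu$ and $\sigma>0$, such that
$$b(g(x,u))=\mu(x)+\sigma(x)\,a(u)\quad\text{on }\mathscr X\times\mathbb R.\tag{2}$$
In such a model the shape of the distribution of $b(Y)$ does not depend on the covariates.

**Theorem 4** *Suppose that Assumptions A.1–A.2 hold, that $h$ is real analytic, and that $F$ is not a transformed location-scale model. Then one of the two approaches has the following property: for every sequence of specifications, its risk satisfies*
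$$\limsup_{n\to\infty}\frac{n\,R_n(A)}{(\ln n)^k}>0\quad\text{for almost every }A\in\mathscr A.$$

By Theorem 2(ii) this order is attained. Some exception is unavoidable, since both approaches have risk $O(1/n)$ in the logistic linear location model with the logit link.

### 4.3 When one linear model is correct

**Corollary 1** *Suppose that Assumptions A.1–A.2 hold and that $g(x,u)=\gamma_0(u)+x^\top\gamma_1(u)$. Write $\gamma=(\gamma_0,\gamma_1)$. Then QR with regressors $(1,x)$ has risk $O(1/n)$ for every $A$. Moreover:*

*(i) If $\gamma_1$ never vanishes, then $r_D=2s_\gamma/(2s_\gamma+k)$, where $s_\gamma$ is the supremum of those $s$ for which $\gamma$ has smoothness $s$ everywhere.*

*(ii) If $\gamma$ is real analytic and the vectors $\gamma_1(u)$ span a space of dimension at least two, then DR has the property stated in Theorem 4.*

*(iii) In case (i), no link satisfying Assumption A.1 gives a larger $r_D$ than $\Lambda=F(\cdot\mid x_0)$, for any fixed $x_0\in\mathscr X$.*

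*If instead $h$ is linear in $x$, the first assertion and parts (i)–(ii) hold with the roles of DR and QR exchanged.*

As an example, let $Y=X^\top\beta+V$ with $\beta\ne0$ and an independent Laplace error $V$, and use the logit link. The second derivative of $\gamma_0$ jumps at the median, so $s_\gamma=5/2$ and $r_D=5/(5+k)$. With ten covariates the exponent is $1/3$, against one for QR.

In this example a Laplace link removes the loss, but that remedy is special to it. Suppose that $\mathscr X$ is bounded and contains the origin, and let
$$Y=X^\top\beta+U+X^\top\nu\,\frac{\max\{U,0\}^2}{1+U^2},$$
where $U$ is logistic and independent of $X$, $\beta\neq0$, and $\nu\ne0$ is small. The quantile slopes are constant below the median and change above it. Again $s_\gamma=5/2$. Since $F(\cdot\mid0)$ is logistic, part (iii) shows that no link improves on the exponent $5/(5+k)$.

## 5 Conclusions

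Adding regressors does not make the choice between DR and QR harmless. If the covariates have an effect and the conditional distribution has finite smoothness, one of the approaches is held to the $k$-dimensional nonparametric exponent, even when the other has a parametric rate. If the distribution is analytic and is not a transformed location-scale model, one of them loses a factor $(\ln n)^k$ against the parametric rate. Either approach can be the slower one.

The results have limits. The lower bounds hold along a subsequence of sample sizes and concern the direct estimators. They apply to rearranged estimators only when rearrangement leaves the fit unchanged. They do not cover procedures that use the outcomes to select regressors or to learn directions, such as the lasso or index models. For distributions that are infinitely differentiable but not analytic, we determine only the exponent.

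## A Auxiliary results

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, and they are uniform over $y\in J$, $u\in I$ and $A$ in the compact set under consideration. We write $v^0$ for the target vector, $h(A\,\cdot,y)$ or $g(A\,\cdot,u)$, and $\hat v$ for its estimate. The Euclidean norm is $|\cdot|$, and $d_n(v,\mathscr L)$ is the distance from $v$ to a subspace $\mathscr L$ in the norm $\|\cdot\|_n$. The *design* is $(X_1,\dots,X_n)$.

The first lemma says that neither estimator does essentially better than a linear smoother.

**Lemma 1** *For either approach, each specification determines a subspace $\mathscr L\subseteq\mathbb R^n$, not depending on $A$, $y$ or $u$, such that*
$$\mathbb E_A\big[\min\{1,\|\hat v-v^0\|_n^2\}\,\big|\,X_1,\dots,X_n\big]\ge c\,\big[d_n(v^0,\mathscr L)^2+n^{-1}\dim\mathscr L\big]$$
*for $A$ in any given compact subset of $\mathscr A$. The constant does not depend on the specification.*

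*Proof.* Condition on the design. Up to a term free of $v$, the criterion equals
$$-\xi^\top(v-v^0)+W(v)+\operatorname{pen}(v),\tag{3}$$
where $\xi_i=\mathbb 1\{Y_i\le y\}-\Lambda(v_i^0)$ for DR, $\xi_i=\Lambda(u)-\mathbb 1\{Y_i\le v_i^0\}$ for QR, and $W\ge0$ by convexity. The $\xi_i$ are independent and centered, with $|\xi_i|\le1$ and variances at least $c$.

There is a constant $\lambda$, the same for all $A$, $y$ and $u$, such that
$$\mathbb E_A[W(v)\mid\xi]\le\lambda|v-v^0|^2\quad\text{whenever }v\text{ is a function of }\xi.$$
For DR this holds because $\Lambda'$ is bounded. For QR, the $i$th term of $W(v)$ is $|Y_i-v_i|$ if $Y_i$ lies between $v_i^0$ and $v_i$, and zero otherwise (Knight 1998). The bound follows because, given $\xi$, the density of $Y_i$ is at most $\sup f/\min\{\Lambda(u),1-\Lambda(u)\}$.

Let $\tilde v$ minimize (3) over $\mathscr B$ with $W(v)$ replaced by $4\lambda|v-v^0|^2$. Then $\tilde v=H(v^0+\xi/(8\lambda))$, where $H$ is symmetric, has eigenvalues in $[0,1]$, and depends only on $\lambda$ and the specification. Adding the two inequalities that express the optimality of $\hat v$ and $\tilde v$ gives
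$$W(\hat v)+4\lambda|\tilde v-v^0|^2\le W(\tilde v)+4\lambda|\hat v-v^0|^2.$$
Given $\xi$, Markov's inequality shows that $W(\tilde v)\le2\lambda|\tilde v-v^0|^2$ with probability at least $1/2$. On that event, either no minimizer exists or $|\hat v-v^0|^2\ge|\tilde v-v^0|^2/2$. Since $\|\tilde v-v^0\|_n\le C$, the expected truncated loss is at least a constant times
$$\mathbb E_A\|\tilde v-v^0\|_n^2\ge\|v^0-Hv^0\|_n^2+c\,n^{-1}\operatorname{tr}H^2.$$
Take for $\mathscr L$ the span of the eigenvectors of $H$ with eigenvalue above $1/2$. ∎

The next lemma says that a subspace of moderate dimension misses high frequencies for most recodings.

**Lemma 2** *Let $\mathscr E$ be a compact set of invertible affine maps. Let $\mathscr L\subseteq\mathbb R^n$ be a subspace depending on the design, with orthogonal projection $\Pi$. If $T\in L^2(\mathbb R^k)$ is real and $\hat T(\omega)=0$ for $|\omega|<N$, then*
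$$\mathbb E\int_{\mathscr E}\|\Pi(T\circ A)\|_n^2\,dA\le C\,\|T\|_2^2\,\big[(n^{-1}+N^{-k})\,\mathbb E\dim\mathscr L\big]^{1/2}.$$

*Proof.* Let $\mathscr M$ be the bounded set of matrices that occur in $\mathscr E$. Enlarge the domain of integration to $(M,\tau)\in\mathscr M\times\mathbb R^k$. By Plancherel's theorem in $\tau$, the integral becomes $n^{-1}\operatorname{tr}(\Pi G)$, where $G_{ij}=\kappa(X_i-X_j)$ and
$$\kappa(x)=\int_{\mathscr M}\int e^{i\omega^\top Mx}\,|\hat T(\omega)|^2\,d\omega\,dM.$$

For fixed $\omega$, the image of Lebesgue measure on $\mathscr M$ under $M\mapsto M^\top\omega$ has density at most $C|\omega|^{-k}$. So $\kappa$ is the Fourier transform of a nonnegative function with integral at most $C\|T\|_2^2$ and supremum at most $CN^{-k}\|T\|_2^2$. Hence $\kappa(0)\le C\|T\|_2^2$ and $\|\kappa\|_2^2\le CN^{-k}\|T\|_2^4$.

Since $X$ has a bounded density,
$$\mathbb E\sum_{i,j}G_{ij}^2\le C(n+n^2N^{-k})\|T\|_2^4.$$
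Finally, $\operatorname{tr}(\Pi G)\le(\dim\mathscr L)^{1/2}(\sum_{i,j}G_{ij}^2)^{1/2}$, and the Cauchy–Schwarz inequality gives the result. ∎

The upper bounds rest on a standard convexity argument.

**Lemma 3** *Fix the design and an unpenalized specification of dimension $K$, with $\max_i|v_i|\le B\|v\|_n$ on $\mathscr B$. Let $v^1\in\mathscr B$ satisfy $\max_i|v_i^1-v_i^0|\le1$, and let $C\|v^1-v^0\|_n\le t\le1/B$. Then, with probability at least $1-2^{K/2}e^{-cnt^2}$, a minimizer exists and every minimizer satisfies $\|\hat v-v^1\|_n\le t$.*

*Proof.* Divide the criterion by $n$. On the ball $\|v-v^1\|_n\le t$ we have $\max_i|v_i-v_i^0|\le2$. There, by Assumption A.1, the expected increment of the criterion from $v^0$ to $v$ lies between two positive multiples of $\|v-v^0\|_n^2$. So the expected increment from $v^1$ to any boundary point is at least $ct^2$.

Let $Z$ be the supremum over the ball of the absolute centered increment from $v^1$. Each term of the criterion is 1-Lipschitz in $v_i$. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give $\mathbb E\,\Psi(Z)\le\mathbb E\,\Psi(4t\|\Pi\varepsilon\|_n)$ for convex increasing $\Psi$. Here $\varepsilon$ is a vector of independent signs and $\Pi$ projects on $\mathscr B$. Since $\mathbb E\exp(|\Pi\varepsilon|^2/4)\le2^{K/2}$, we have $Z<ct^2$ with the stated probability. The criterion is then larger on the boundary than at the center, and convexity completes the proof. ∎

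We verify the norm condition of Lemma 3 as follows. Cut a cube into $O(d^{2k})$ equal subcubes. By Markov's inequality for derivatives, they can be taken so small that each polynomial $\pi$ of degree at most $d$ has $|\pi|\ge\max|\pi|/2$ on a whole subcube. If every subcube contains between half and twice its expected number of design points, then
$$\max_{\text{cube}}|\pi|\le Cd^k\times\big(\text{root mean square of }\pi\text{ over the design points in the cube}\big).\tag{4}$$
By Chernoff's bound, this event has probability $1-O(1/n)$ for the cube $\mathscr C$ when $d=O(\ln n)$. For fixed $d$ the same is true simultaneously for all cells of a partition of $\mathscr C$ into $O(n^a)$ equal cubes, $a<1$.

**Lemma 4** *Let $\Phi(z,w)=(\varphi(z,w),w)$ and $\psi(z,w)$ be continuously differentiable near a point where $\partial_z\varphi$ is invertible. If $\varphi$ and $\psi$ have smoothness $s$ in $z$ there, then $\psi\circ\Phi^{-1}$ has smoothness $s$ in its first group of arguments at the image point. The variable $w$ may be absent.*

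*Proof.* After multiplying by a cutoff, $\varphi$ and $\psi$ have compact support and satisfy (a). Take a Schwartz kernel whose Fourier transform has compact support and equals one near zero. Let $\varphi_t$ and $\psi_t$ be the convolutions in $z$ with this kernel at bandwidth $t$. They converge to $\varphi$ and $\psi$ in $C^1$ and satisfy the bounds in (c).

For small $t$, the maps $\Phi_t=(\varphi_t,w)$ are uniformly bi-Lipschitz on a fixed neighborhood, and their images contain a fixed neighborhood $O$ of the image point. On $O$,
$$|\Phi_t^{-1}-\Phi^{-1}|\le C\,|\varphi_t-\varphi|\circ\Phi^{-1}.$$
The $\psi_t$ are uniformly Lipschitz and the Jacobians are bounded. Therefore $\psi_t\circ\Phi_t^{-1}-\psi\circ\Phi^{-1}=O(t^s)$ in $L^2(O)$.

Put $G_t=(\partial_z\varphi_t,\partial_z\psi_t)$, which is uniformly bounded. By the chain rule, a derivative of $\psi_t\circ\Phi_t^{-1}$ of order $j$, $2\le j\le m$, in the first group of arguments is a sum of bounded factors times products
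$$\prod_i\partial_z^{l_i}G_t,\qquad l_i\ge1,\quad\sum_il_i=j-1,$$
evaluated at $\Phi_t^{-1}$. For each $w$, the Gagliardo–Nirenberg inequality (Nirenberg 1959) gives
$$\|\partial_z^lG_t\|_{2(j-1)/l}\le C\,\|G_t\|_\infty^{1-l/(j-1)}\,\|\partial_z^{j-1}G_t\|_2^{l/(j-1)}.$$
By Hölder's inequality, each product has norm at most $C\|\partial_z^{j-1}G_t\|_2$ in $L^2(dz)$. Squaring and integrating over $w$ shows that the derivative is $O(t^{s-m})$ in $L^2(O)$. The derivatives of order zero and one are bounded. Multiplication by a cutoff supported in $O$ now gives (c). ∎

We also use two known facts from complex analysis.

**(P)** *Propagation of smallness.* Let $\Omega\subseteq\mathbb C^e$ be open and connected, let $\Omega_0\subset\Omega$ be compact, and let $m_0>0$. There are $C,\vartheta>0$ with the following property. A holomorphic function that is bounded by one on $\Omega$, and by $\epsilon$ on a subset of $\Omega_0\cap\mathbb R^e$ of measure at least $m_0$, is bounded by $C\epsilon^\vartheta$ on $\Omega_0$. The step from a measurable set to a real ball is in Vessella (1999); the rest is the two-constants theorem.

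**(H)** *Hartogs' lemma.* Let $S$ be a connected Riemann surface and let $G(x,q)$ be holomorphic near $\{x_0\}\times S$. If its Taylor series in $x$ converges locally uniformly on $\mathbb C^k\times O$ for some nonempty open $O\subseteq S$, then it does so on $\mathbb C^k\times S$. Indeed, the coefficients of degree $d$ are locally bounded by $C^{d+1}$ and decay faster than any geometric sequence on compact subsets of $O$. Applying (P) along a chain of discs spreads this decay to all of $S$.

## B Proofs

We prove Theorems 1 and 2 for DR. The proofs for QR are identical, since Lemmas 1 and 3 cover both approaches.

### Theorem 1

*(i) Lower bound.* Put $N=n^{1/(2s+k)}$, so that $n=N^{2s+k}$. There is a compact $\mathscr E\subset\mathscr A(x_0)$ of positive measure on which $R_n^D\le CN^{-2s}$ for all $n$. By Lemma 1,
$$\mathbb E\dim\mathscr L\le CN^k,\qquad\int_J\mathbb E\,d_n(h(A\,\cdot,y),\mathscr L)^2\,dy\le CN^{-2s}\quad(A\in\mathscr E).\tag{5}$$
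The rest of the proof uses only (5), which justifies the remark after the theorem.

By compactness, some ball centered at $x_0$ lies in $A\mathscr C$ for every $A\in\mathscr E$. Let $\chi$ be a smooth cutoff that equals one near $x_0$ and is supported in the concentric ball of half the radius. Put $\phi_y=\chi\,h(\cdot,y)$, and fix $0<\eta<\min\{1,2s/k\}$.

Since $\chi$ is infinitely differentiable, Jackson's theorem shows that $\chi\circ A$ is uniformly within $CN^{-s}$ on $\mathscr C$ of a polynomial of degree at most $N^\eta$. Let $\mathscr L'$ be the span of the coordinatewise products of such polynomials with elements of $\mathscr L$, and let $\Pi$ project on it. Then
$$\mathbb E\dim\mathscr L'\le CN^{k(1+\eta)},\qquad\int_J\mathbb E\,d_n(\phi_y\circ A,\mathscr L')^2\,dy\le CN^{-2s}\quad(A\in\mathscr E).\tag{6}$$

Fix an integer $m\ge s/\eta$. Given a small $\delta\in\mathbb R^k$, choose $n$ with $|\delta|\asymp N^{-(1+3\eta)}$, and put $T_y=\Delta_\delta^m\phi_y$. Let $\mathscr E_\delta$ be the set of $A$ such that $A+j\delta\in\mathscr E$ for $j=0,\dots,m$. Translation is continuous in $L^1$, so for small $\delta$ this set has at least half the measure of $\mathscr E$.

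For $A\in\mathscr E_\delta$, the function $T_y\circ A$ is a fixed linear combination of the $\phi_y\circ(A+j\delta)$. It therefore satisfies the second bound in (6). Also $\mathbb E\|T_y\circ A\|_n^2\ge c\|T_y\|_2^2$, because $T_y$ is supported in $A\mathscr C$. Using Pythagoras' theorem and integrating over $\mathscr E_\delta$ gives
$$c\int_J\|T_y\|_2^2\,dy\le CN^{-2s}+\int_J\mathbb E\int_{\mathscr E}\|\Pi(T_y\circ A)\|_n^2\,dA\,dy.\tag{7}$$

Split $T_y$ into its parts with frequencies below and above $N^{1+2\eta}$. The low part has $L^2$ norm at most
$$(N^{1+2\eta}|\delta|)^m\|\phi_y\|_2\le CN^{-s},$$
so it contributes at most $CN^{-2s}$ to the last term of (7). By Lemma 2 and (6), the high part contributes at most
$$C\big(N^{k\eta-2s}+N^{-k\eta}\big)^{1/2}\int_J\|T_y\|_2^2\,dy.$$
For small $\delta$ this is absorbed by the left side of (7). Hence
$$\int_J\|\Delta_\delta^m\phi_y\|_2^2\,dy\le CN^{-2s}\le C|\delta|^{2s/(1+3\eta)}.$$
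After multiplication by a cutoff in $y$, this is condition (b) with exponent $s/(1+3\eta)$. Since $\eta$ is arbitrarily small, (i) follows.

*(ii) Upper bound.* Let $N=\lceil n^{1/(2s+k)}\rceil$ and fix an integer $m>s$. Partition $\mathscr C$ into $N^k$ equal cubes, and use polynomials of degree less than $m$ in each. Let $v^1$ be the cellwise $L^2$ projection of $h(A\,\cdot,y)$. Its uniform error is $O(1/N)$, because $h$ is locally Lipschitz.

A partition of unity, condition (c) with $t=1/N$, and Poincaré's inequality of order $m$ in each cell give
$$\int_J\mathbb E\|v^1-v^0\|_n^2\,dy=O(N^{-2s}).$$

On the event (4), each cell contains of order $n/N^k$ points, and the fit is computed separately in each cell. Apply Lemma 3 in each cell, taking $t$ to be $C$ times the sum of the root mean square of $v^1-v^0$ there and $(N^k\ln n/n)^{1/2}$. These values of $t$ tend to zero uniformly. So, with probability $1-O(1/n)$,
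$$\|\hat v-v^0\|_n^2\le C\|v^1-v^0\|_n^2+CN^k\ln n/n.$$
Taking expectations and integrating over $J$ proves (ii). ∎

### Theorem 2

*(i) Lower bound.* By Egorov's theorem, the bound on the risk holds uniformly on a compact $\mathscr E\subset\mathscr A$ of positive measure. Fix $\eta>0$, and for each large integer $d$ put $n=\lceil e^{d/\eta}\rceil$. By Lemma 1 and Markov's inequality, there is a realization of the design for which (4) holds on $\mathscr C$ with degree $d$, and
$$\dim\mathscr L<\binom{d+k}{k},\qquad\int_{\mathscr E}\int_Jd_n(h(A\,\cdot,y),\mathscr L)^2\,dy\,dA\le n^{-1/2}.$$

By counting dimensions, there is a polynomial $\pi(x)=\sum_{|\beta|\le d}\pi_\beta x^\beta$ that is orthogonal to $\mathscr L$ and has $\|\pi\|_n=1$. The coefficients of a polynomial of degree $d$ have absolute sum at most $C^d$ times its maximum on $\mathscr C$. So (4) gives $\sum_\beta|\pi_\beta|\le C^d$. Define
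$$G(A,y)=n^{-1}\sum_i\pi(X_i)\,h(AX_i,y).$$
Then $|G(A,y)|\le d_n(h(A\,\cdot,y),\mathscr L)$. Hence $|G|\le Cn^{-1/4}$ on at least half of $\mathscr E\times J$.

Fix $x_0\in\mathscr X$ and $y_0\in J$. Let $A_0\in\mathscr A$ be the constant map with value $x_0$, and let $\mathscr K\subset\mathscr A$ be the convex hull of $\mathscr E$ and $A_0$. The function $G$ is holomorphic and bounded on a connected complex neighborhood of $\mathscr K\times J$. Neither the neighborhood nor the bound depends on $n$. By (P), $|G|\le Cn^{-\vartheta}$ on a fixed polydisc around $(A_0,y_0)$, for some $\vartheta>0$.

Differentiating $h(Mx+\tau,y)$ in $M_{ij}$ produces $x_j\partial_ih$, and differentiating it in $\tau_i$ produces $\partial_ih$. So for any $|\alpha|=d$ and $|\beta|\le d$, some derivative of order $d$ in $(M,\tau)$, taken at $A_0$, equals $x^\beta\partial_x^\alpha h(x_0,y)$. Cauchy's estimates give
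$$\Big|n^{-1}\sum_i\pi(X_i)X_i^\beta\Big|\;|\partial_x^\alpha h(x_0,y)|\le C^d\,d!\,n^{-\vartheta}$$
for $y$ in a fixed disc around $y_0$. Multiply by $|\pi_\beta|$, sum over $\beta$, and use $\|\pi\|_n=1$. The result is
$$|\partial_x^\alpha h(x_0,y)|\le d!\,\big(Ce^{-\vartheta/\eta}\big)^d,\qquad|\alpha|=d,$$
for all large $d$, where $C$ and $\vartheta$ do not depend on $\eta$.

Since $\eta$ is arbitrary, the Taylor series of $h$ in $x$ converges locally uniformly on the product of $\mathbb C^k$ and this disc. By (H), the disc may be replaced by a complex neighborhood of $\mathbb R$.

*(ii) Upper bound.* By Bernstein's theorem, polynomials approximate $h(A\,\cdot,y)$ on $\mathscr C$ at a geometric rate in the degree, uniformly over $\mathscr K\times J$. A degree $d=\lceil C\ln n\rceil$ therefore gives uniform error at most $1/n$. On the event (4), Lemma 3 applies with $K=O(d^k)$ and $B=O(d^k)$. Integrating its tail bound over $C/n\le t\le1/B$ shows that the expected truncated loss is
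$$O(K/n)+2^{K/2}e^{-cn/B^2}=O((\ln n)^k/n).\qquad∎$$

### Theorem 3

*(i)* Lemma 4, applied to $(x,y)\mapsto(x,h(x,y))$ and to its inverse, shows that $h$ has joint smoothness $s$ if and only if $g$ does. In that case both have smoothness $s$ in $x$.

Conversely, suppose that both have smoothness $s$ in $x$. We may assume that $\partial_{x_1}h\ne0$, and then $\partial_{x_1}g\neq0$ as well. Write $x=(x_1,x')$. Near the given point, the surface
$$\{u=h(x,y)\}=\{y=g(x,u)\}$$
is also a continuously differentiable graph $x_1=\zeta(u,y,x')$.

Apply Lemma 4 with $z=x$, $w=y$, $\varphi=(h,x')$ and $\psi=x_1$. It shows that $\zeta$ has smoothness $s$ in $(u,x')$. The same argument with $w=u$ and $\varphi=(g,x')$ shows that $\zeta$ has smoothness $s$ in $(y,x')$. Hence $\zeta$ has joint smoothness $s$. A third application, to the map $(u,y,x')\mapsto(\zeta,x',y)$ with $\psi=u$, shows that $h$ has joint smoothness $s$.

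*(ii)* By (i), one of $h$ and $g$ lacks smoothness $s$ in $x$ at the point. It suffices to consider $r<1$, so that $r=2s_1/(2s_1+k)$ with $s_1>s$. By Theorem 1(i), the risk of the corresponding approach is $O(n^{-r})$ only on a null subset of $\mathscr A(x_0)$.

*(iii)* Part (i) gives $\min\{s_D,s_Q\}=s_*$, and the formula follows from (1). Suppose that $\Lambda$ is infinitely differentiable. By Lemma 4, joint smoothness $s$ is then equivalent for $h$, for its inverse $g$, for $Q(p\mid x)=g(x,\Lambda^{-1}(p))$, and for the inverse $F$ of $Q$. ∎

### Theorem 4

Suppose that neither approach has the stated property. By Theorem 2(i), $g$ and $h$ are holomorphic on $\mathbb C^k\times\mathscr N$. We may take the neighborhood $\mathscr N$ of $\mathbb R$ to be simply connected and symmetric under conjugation. We shall derive (2).

Fix real $x_0\in\mathscr X$ and $u_0$, and put $y_0=g(x_0,u_0)$. For complex $x$ near $x_0$, the maps $g_x=g(x,\cdot)$ and $h_x=h(x,\cdot)$ are inverse to each other near $u_0$ and $y_0$.

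*Step 1: maximal continuations.* A *continuation* of $g$ consists of a connected Riemann surface $S$, holomorphic functions $u$ on $S$ and $G$ on $\mathbb C^k\times S$, and a holomorphic map $\iota$ from a neighborhood of $u_0$ into $S$, such that
$$u(\iota(z))=z,\qquad G(x,\iota(z))=g(x,z).$$
There is a maximal continuation $S_g$, into which every continuation maps holomorphically and compatibly with $\iota$.

This is the usual construction of the Riemann surface of a function (Forster 1981, §§7–8). Consider germs in $u$ of functions holomorphic on the product of $\mathbb C^k$ and a disc. Take the connected component that contains the germs of $g$, and adjoin the branch points of finite order across which the function extends holomorphically. Any continuation maps into this space of germs away from the critical points of $u$. Each critical point is then sent to a germ or to an adjoined branch point.

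The map $\iota_g$ into $S_g$ is defined on all of $\mathscr N$. Define $S_h$ and $\iota_h$ in the same way, and write $y$ and $h$ for the functions on $S_h$ and $\mathbb C^k\times S_h$.

*Step 2: each $g_x$ extends to an isomorphism.* Fix a complex $x_1$ near $x_0$. We claim that $S_h$, with $u=h(x_1,\cdot)$ and $\iota=\iota_h\circ g_{x_1}$, is a continuation of $g$.

Let $Z\subset S_h$ be the discrete set of critical points of $u$. For $q\notin Z$, the implicit function theorem solves
$$h(x,q')=h(x_1,q)\tag{8}$$
for $q'=q'(x,q)$, with $q'(x_1,q)=q$. The function $G(x,q)=y(q'(x,q))$ is holomorphic near $\{x_1\}\times(S_h\setminus Z)$ and satisfies $G(x,\iota(z))=g(x,z)$. By (H), it extends to $\mathbb C^k\times(S_h\setminus Z)$.

Now let $q_0\in Z$. By Rouché's theorem, for $(x,q)$ in a small polydisc around $(x_1,q_0)$, equation (8) has a fixed number of roots $q_j'$ near $q_0$. The monic polynomial $\prod_j(T-y(q_j'))$ has bounded holomorphic coefficients on this polydisc. For $q\ne q_0$ and $x$ close enough to $x_1$, it vanishes at $T=G(x,q)$. By the identity theorem it does so at every point of the polydisc with $q\ne q_0$. Thus $G$ is bounded there, and it extends across $q=q_0$. A second use of (H) extends $G$ to $\mathbb C^k\times S_h$, which proves the claim.

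Maximality gives a holomorphic map $S_h\to S_g$ that extends $h_{x_1}$. By symmetry, there is a holomorphic map $S_g\to S_h$ that extends $g_{x_1}$. These maps are inverse to each other on an open set, and therefore everywhere.

*Step 3: uniformization.* The two surfaces are isomorphic, and they are not compact because they carry nonconstant holomorphic functions. So their universal cover $\Omega$ is the plane or the unit disc. Lift $\iota_g$ and $\iota_h$ to injective holomorphic maps $a,b:\mathscr N\to\Omega$, with $a(u_0)=0$. By Step 2, for every complex $x$ near $x_0$ the germ
$$\ell_x=b\circ g_x\circ a^{-1}$$
extends to an automorphism of $\Omega$. Both $\ell_x(0)$ and $\ell_x'(0)$ are holomorphic in $x$.

If $\Omega$ is the disc, then $|\ell_x(0)|^2+|\ell_x'(0)|=1$. Both terms are subharmonic along complex lines, so the first is harmonic, which forces $\ell_x(0)$ to be constant. Then $\ell_x'(0)$ has constant modulus and is also constant. So $\ell_x$, and by analyticity $g$, does not depend on $x$, and (2) holds trivially.

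If $\Omega$ is the plane, each $\ell_x$ is affine. This gives (2) near $(x_0,u_0)$, with complex-valued functions. Define $\mu$ and $\sigma$ on $\mathscr X$ by requiring (2) at two fixed values of $u$ near $u_0$. They are analytic, so (2) extends to $\mathscr X\times\mathbb R$.

It remains to make these functions real. Since $g$ is real for real arguments, the conjugate surface of $S_g$ is also a continuation of $g$. So $S_g$ has an antiholomorphic involution that fixes $\iota_g(\mathbb R)$ pointwise. It lifts to a map $z\mapsto c_1\bar z+c_2$ that fixes $a(\mathbb R)$ pointwise. Hence $a(\mathbb R)$ lies in a line, and likewise $b(\mathbb R)$. After affine changes of coordinate, $a$ and $b$ are real and strictly increasing on $\mathbb R$. Then $\mu$ is real and $\sigma>0$. So $F$ is a transformed location-scale model, contrary to assumption. ∎

### Corollary 1

The QR bound follows from Lemma 3 and (4), with $d=1$ and $v^1=v^0$, as in the proof of Theorem 2(ii).

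*(i)* Here $s_Q=\infty$, and $\gamma_1\neq0$ implies $\partial_xF\ne0$. If $\gamma$ has smoothness $s$, then $g$ has joint smoothness $s$. The converse holds because each component of $\gamma$ is the integral of $g$ against a smooth function of $x$ with arbitrarily small support. Theorem 3 now gives $s_D=s_\gamma$.

*(ii)* Choose $u_0$ with $\gamma_1(u_0)\ne0$, take $x_0\in\mathscr X$, and put $y=g(x_0,u_0)$. For $u$ near $u_0$, the hyperplane $\{x:\gamma_0(u)+x^\top\gamma_1(u)=y\}$ meets $\mathscr X$, and $h(\cdot,y)=u$ on the intersection. An entire extension of $h(\cdot,y)$ would equal $u$ on the whole hyperplane.

By analyticity, the vectors $\gamma_1(u)$ are not all proportional on any interval. So two of these hyperplanes intersect, and no entire extension exists. Theorem 2(i) gives the conclusion.

*(iii)* Let $\gamma$ be the coefficient function for any link. For the link $F(\cdot\mid x_0)$, the coefficient function is $\gamma\circ g(x_0,\cdot)^{-1}$. By Lemma 4 it has smoothness $s$ everywhere whenever $\gamma$ does. Now apply (i).

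The proofs of the first assertion and of (i)–(ii) are unchanged when $g$ and $h$ are exchanged. ∎
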